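\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}_{\mathcal{A}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Lipschitz Bounds for Amplitude Modifiers\\ and Their Application to Multichannel Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An amplitude modifier (AM) applies a mapping $\A$ to the amplitude of a spectrogram and keeps the phase.
Its Lipschitz constant is known for a single channel and the Euclidean norm.
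We extend this theory to any number of channels, where the amplitude is the square root of a spatial covariance matrix, and to every norm that is invariant under blockwise unitary transforms.
An AM with continuous $\A$ is Lipschitz continuous exactly when $\A$ is Lipschitz continuous and preserves kernels.
Its Lipschitz constant exceeds that of $\A$ by a factor of at most $1+\sqrt2$ for several channels in the Euclidean norm, and at most $2^{|1/2-1/p|}$ for one channel in the $\ell_p$-norm.
Both factors are optimal.
We also replace the Lipschitz hypothesis by an arbitrary concave modulus of continuity, and show that an additive error in the single-channel hypothesis costs a factor of order $\sqrt{\log}$, which is sharp.
Two Lipschitz-continuous multichannel architectures follow.
\end{abstract}

\section{Introduction}

Lipschitz bounds underlie many guarantees for deep neural networks (DNNs), including robustness certificates and the convergence of Plug-and-Play algorithms.
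In audio processing, a DNN often sees only the amplitude of a spectrogram, and the phase is put back afterwards.
The phase is discontinuous at zero, so a bound for the DNN need not give one for the whole system.

Matsumoto, Uchida and Yatabe \cite[Theorem~4]{MUY} studied this system, the amplitude modifier (AM) $\D(z)=\A(|z|)\odot\sign(z)$.
They proved that if $\A$ is $L_1$-Lipschitz in the $\ell_2$-norm and $0\le\A(x)_n\le L_2x_n$, then
\begin{equation}
\Lip(\D)\le\max(L_1,L_2). \label{eq:old}
\end{equation}
The strongest result we know of is in their sequel with Yoshino \cite[Theorems~4 and~5, Proposition~12]{MUYY}.
It shows that the conditions are necessary, that the second can be replaced by preservation of zeros, and that $\Lip(\D)=\Lip(\A)$.
This settles the case of one channel, the $\ell_2$-norm and an exactly Lipschitz $\A$.

For matrix-valued amplitudes, earlier results concern special mappings.
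Andersson, Carlsson and Perfekt \cite{ACP} proved that applying a real function $f$ with $f(0)=0$ to the singular values has Frobenius Lipschitz constant $\Lip(f)$.
Ding et al.\ \cite{DSST} characterized local Lipschitz continuity for symmetric mappings of the singular values.
These operations keep the singular vectors, which a DNN acting on covariance matrices generally does not.

In this paper, we remove the restrictions on the channels, the norm and the modulus of continuity. There are four contributions.
(1) We characterize Lipschitz-continuous AMs for any number of channels and any invariant norm (Theorem~\ref{thm:char}).
(2) We find the optimal replacement for the right-hand side of Eq.~\eqref{eq:old} (Theorem~\ref{thm:main}, the main result). One may always take $L_2\le L_1$, and the optimal bound is then
\[
\frac{L_1+L_2+\sqrt{L_1^2+L_2^2}}{\sqrt2}
\qquad\text{or}\qquad
(L_1^r+L_2^r)^{1/r},\quad \frac1r=\Bigl|\frac12-\frac1p\Bigr|,
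\]
for several channels in the Frobenius norm or one channel in the $\ell_p$-norm, respectively. For every invariant norm we determine it to within $L_2$ in terms of the Lipschitz constant of the absolute value.
(3) We give dimension-free bounds when $\A$ is not Lipschitz continuous (Theorems~\ref{thm:mod} and~\ref{thm:stab}). These go beyond \cite{MUY,MUYY} already for one channel and the $\ell_2$-norm.
(4) We construct multichannel versions of the two architectures of \cite{MUY} (Theorem~\ref{thm:arch}).

\textbf{Notation:}
Fix integers $N\ge1$ and $T\ge M\ge1$.
A signal is a tuple $Z=(Z_n)_{n=1}^N$ of blocks $Z_n\in\mathbb C^{T\times M}$.
Products, adjoints $(\cdot)^\h$, matrix functions and the semidefinite order $\preceq$ act on tuples block by block, and $\|\cdot\|_\op$ is the largest operator norm of a block.
$\HH$ is the real space of $N$-tuples of Hermitian $M\times M$ matrices, and $\PP=\{X\in\HH:X\succeq0\}$.
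$E$ consists of the first $M$ columns of the $T\times T$ identity matrix, and $(\cdot)_+$ is the positive part.

\section{Preliminary}

\subsection{Lipschitz Continuity in Invariant Norms}

A norm on signals is \emph{invariant} if $\|PZQ\|=\|Z\|$ for all tuples $P,Q$ of unitary matrices.
Tuples of $M\times M$ matrices are measured by $\|X\|=\|EX\|$.
The main example is the Schatten norm $\|\cdot\|_p$, the $\ell_p$-norm of all singular values of all blocks.
It is the Frobenius norm for $p=2$ and the usual $\ell_p$-norm for $T=M=1$.
Throughout, $\Lip(f)=\sup_{Z\ne W}\|f(Z)-f(W)\|/\|Z-W\|$ refers to a fixed invariant norm.

Every square contraction is the mean of two unitary matrices, so $\|PZQ\|\le\|P\|_\op\|Z\|\|Q\|_\op$ for all square $P,Q$.
Hence the norm is a nondecreasing function of the singular values of the blocks.
In particular, $\|X^\h\|=\|X\|$, and $\|UX\|=\|X\|$ if $U^\h U=I$.

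We use two classical facts.
By Douglas' lemma \cite{Douglas}, $FF^\h\preceq GG^\h$ implies $F=G\Theta$ with $\|\Theta\|_\op\le1$.
The matrix square root is monotone for $\preceq$ \cite[Chapter~V]{Bhatia}.
Thus, for $B,X\in\PP$ and $\lambda\ge0$,
\begin{equation}
B^2\preceq\lambda^2X^2
\quad\Longrightarrow\quad
B\preceq\lambda X\ \text{ and }\ \|FB\|\le\lambda\|FX\|\ \text{ for all }F.
\label{eq:dom}
\end{equation}

\subsection{Multichannel Amplitude Modifier}

Think of $Z_n$ as $T$ time frames of an $M$-channel spectrogram at one frequency.
Its amplitude $|Z_n|=(Z_n^\h Z_n)^{1/2}$ is the square root of the unnormalized spatial covariance matrix.
Its phase is $\sign(Z_n)=Z_n|Z_n|^\dagger$, where $\dagger$ is the pseudoinverse.
For $\A:\PP\to\PP$, define
\begin{equation}
\text{AM :}\quad \D(Z)=\sign(Z)\,\A(|Z|).
\end{equation}
This system whitens each block and recolors it with the amplitude chosen by $\A$, which may couple all blocks and channels.
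For $T=M=1$ it is the AM of \cite{MUY}.

Let $\kappa\ge1$ be the Lipschitz constant of $Z\mapsto|Z|$.
For $M=1$, the triangle inequality gives $\kappa=1$.
The Araki--Yamagami inequality \cite{AY} states that $\kappa\le\sqrt2$ in the Frobenius norm, so $\kappa$ is finite in every invariant norm.

We call $\A$ \emph{kernel-preserving} if $X_nv=0$ implies $\A(X)_nv=0$, for all $X\in\PP$, $n$ and $v\in\mathbb C^M$.
For $M=1$ this is the zero-preserving property of \cite{MUYY}.
For such $\A$, the range of $\A(X)_n$ lies in that of $X_n$.
Therefore $\D(Z)=U\A(|Z|)$ for every polar decomposition $Z=U|Z|$ with $U^\h U=I$.
Given two such decompositions $Z=UX$ and $W=VY$, we have $(U-V)Y=Z-W-U(X-Y)$, and so
\begin{equation}
\begin{gathered}
\D(Z)-\D(W)=U\bigl(\A(X)-\A(Y)\bigr)+(U-V)\A(Y),\\
\|(U-V)Y\|\le(1+\kappa)\|Z-W\|.
\end{gathered}
\label{eq:split}
\end{equation}

\section{Proposed Method}

We begin with two obstacles to extending the known theory.
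We then characterize Lipschitz-continuous AMs, compute the optimal bounds, and weaken the Lipschitz hypothesis.

\subsection{The Known Results Do Not Carry Over}

\begin{example}[Maximum norm]
Let $T=M=1$, $N=2$ and $\A(x)=(\min(x_1,x_2),0)$, so that $L_1=L_2=1$ in the $\ell_\infty$-norm.
Take $z=(e^{\mathrm i\phi},1)$ and $w=(1,1-d)$ with $d=|e^{\mathrm i\phi}-1|\in(0,1)$.
Then $\|z-w\|_\infty=d$ and $\|\D(z)-\D(w)\|_\infty=d\sqrt{2-d}$, so Eq.~\eqref{eq:old} fails.
\end{example}

\begin{example}[Subtraction]\label{ex:sub}
Let $T=M=2$, $N=1$ and $\A(X)=(X-R)_+$, where $R\succeq0$ is the all-ones matrix.
This is the literal analogue of the residual architecture of \cite{MUY}, and $\A$ is $1$-Lipschitz in the Frobenius norm.
However, the second row of $\A(\diag(1,0))$ is nonzero.
Hence $\D(\diag(1,\varepsilon))-\D(\diag(1,-\varepsilon))$ does not tend to $0$ with $\varepsilon$, and $\D$ is discontinuous.
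\end{example}

We therefore ask: \emph{which AMs are Lipschitz continuous in general, and what is the best bound?}

\subsection{Characterization of Lipschitz-continuous AMs}

The following assumption reduces to that of \cite{MUY} when $T=M=1$ and the norm is $\|\cdot\|_2$.

\begin{asm}\label{asm}
The mapping $\A:\PP\to\PP$ and the constants $L_1,L_2\ge0$ satisfy, for all $X,Y\in\PP$,
\begin{enumerate}
\item $\|\A(X)-\A(Y)\|\le L_1\|X-Y\|$,
\item $\A(X)^2\preceq L_2^2X^2$.
\end{enumerate}
\end{asm}

The second condition implies kernel preservation.
The main point of the next theorem is the converse for Lipschitz $\A$, with no loss in the constant.

\begin{thm}\label{thm:char}
For any invariant norm and any continuous $\A:\PP\to\PP$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\D$ is Lipschitz continuous.
\item[(b)] $\A$ is Lipschitz continuous and kernel-preserving.
\item[(c)] Assumption~\ref{asm} holds with $L_1=L_2=\Lip(\A)<\infty$.
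\end{enumerate}
Moreover, whenever Assumption~\ref{asm} holds,
\begin{equation}
\Lip(\A)\le\Lip(\D)\le\kappa(L_1+L_2)+L_2. \label{eq:general}
\end{equation}
\end{thm}

\begin{proof}
The upper bound in Eq.~\eqref{eq:general} follows from Eqs.~\eqref{eq:dom} and \eqref{eq:split}. It gives (c)$\Rightarrow$(a).

\emph{(a)$\Rightarrow$(b).}
For $X\succ0$ we have $\D(EX)=E\A(X)$, so $\Lip(\A)\le\Lip(\D)$ by continuity of $\A$.
Suppose $X\in\PP$ and $X_nv=0$ for a unit vector $v$.
Let $\Phi$ equal $I-2vv^\h$ in block $n$ and $I$ elsewhere.
As $\varepsilon\downarrow0$, both $E(X+\varepsilon I)$ and $E\Phi(X+\varepsilon I)$ tend to $EX$.
Their images under $\D$ differ in block $n$ by $2Evv^\h\A(X+\varepsilon I)_n$.
Hence $v^\h\A(X)_n=0$.

\emph{(b)$\Rightarrow$(c).}
Let $L=\Lip(\A)$. By continuity it suffices to treat $X\succ0$.
Fix $n$, write $P=X_n$ and $B=\A(X)_n$, and let $\nu(F)$ be the norm of the tuple with $F$ in block $n$ and zeros elsewhere.
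Let $\lambda$ be the maximum of $\|Bv\|_2/\|Pv\|_2$, attained at a unit vector $v$.
Then $B^2\preceq\lambda^2P^2$. We must show $\lambda\le L$, and may assume $\lambda>0$. Put
\[
\alpha=v^\h Pv>0,\qquad \rho=\|Pv\|_2,\qquad
\delta=\min\{\nu(P-Y):Y\succeq0,\ Yv=0\}>0 .
\]
Replace block $n$ of $X$ by a minimizer, apply $\A$, and call block $n$ of the result $B'$.
Kernel preservation gives $B'v=0$.
Since $0\preceq B\preceq\lambda P$ by Eq.~\eqref{eq:dom}, the Hermitian matrix $F=(B-B')/\lambda$ satisfies
\begin{equation}
\nu(F)\le L\delta/\lambda,\qquad \|Fv\|_2=\rho,\qquad |v^\h Fv|\le\alpha. \label{eq:F}
\end{equation}
It remains to prove $\delta\le\nu(F)$, which we do by building a competitor in the definition of $\delta$.

Eq.~\eqref{eq:F} is unchanged under $F\mapsto-F$, so we may assume that $\mu=\|F\|_\op>0$ is an eigenvalue of $F$.
Let $\eta=\max(0,-\lambda_{\min}(F))\le\mu$.
Evaluating $(\mu I-F)(F+\eta I)\succeq0$ at $v$ gives $\rho^2\le(\mu-\eta)\alpha+\mu\eta$, that is,
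\[
\mu_0:=\frac{\rho^2+\alpha\eta}{\alpha+\eta}\le\mu .
\]
Let $\beta=\sqrt{\rho^2-\alpha^2}$. If $\beta=0$, put $F'=\alpha vv^\h=\mu_0vv^\h$.
Otherwise $Pv=\alpha v+\beta w$ for a unit vector $w\perp v$, and we put
\[
F'=\begin{pmatrix}\alpha&\beta\\ \beta&\beta^2/(\alpha+\eta)-\eta\end{pmatrix}
\]
in the basis $(v,w)$, extended by zero. This $2\times2$ matrix has eigenvalues $\mu_0$ and $-\eta$.
The matrix $F$ has the eigenvalue $\mu\ge\mu_0>0$, and also $-\eta$ if $\eta>0$.
Thus $\nu(F')\le\nu(F)$ in both cases.
Furthermore, $F'v=Pv$ and
\[
F'\preceq Pvv^\h P/\alpha\preceq P .
\]
The first inequality only raises the lower right entry to $\beta^2/\alpha$, and the second is the Cauchy--Schwarz inequality.
So $Y=P-F'$ is admissible, and $\delta\le\nu(F')\le\nu(F)\le L\delta/\lambda$.
\end{proof}

\subsection{Optimal Lipschitz Bounds}

By Theorem~\ref{thm:char}, $L_2$ can always be replaced by $\min(L_1,L_2)$, and $L_2=0$ forces $\A=0$.
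For $0<L_2\le L_1$, the best bound that Assumption~\ref{asm} can give is
\[
C(L_1,L_2)=\sup\{\Lip(\D):\A\text{ satisfies Assumption~\ref{asm}}\}.
\]

\begin{thm}\label{thm:main}
Let $0<L_2\le L_1$.
\begin{enumerate}
\item[(i)] For every invariant norm, $\;|C(L_1,L_2)-\kappa(L_1+L_2)|\le L_2$.
\item[(ii)] For the Frobenius norm, every $N$ and all $T\ge M\ge2$,
\begin{equation}
C(L_1,L_2)=\frac{L_1+L_2+\sqrt{L_1^2+L_2^2}}{\sqrt2}. \label{eq:frob}
\end{equation}
\item[(iii)] For $M=1$, $N\ge2$ and the norm $\|\cdot\|_p$ with $1\le p\le\infty$,
\begin{equation}
C(L_1,L_2)=\|(L_1,L_2)\|_r,\qquad 1/r=|1/2-1/p| .
\end{equation}
The upper bound also holds for $N=1$.
\item[(iv)] $C(1,1)=1$ if and only if $M=1$ and $\|Z\|^2=\sum_nc_n\|Z_n\|_2^2$ for some weights $c_n>0$.
\end{enumerate}
\end{thm}

Eq.~\eqref{eq:old} is the case $T=1$, $p=2$ of (iii).
Taking $L_1=L_2=\Lip(\A)$ shows that every kernel-preserving Lipschitz $\A$ satisfies
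\begin{equation}
\Lip(\D)\le(1+\sqrt2)\Lip(\A)\ \text{ in case (ii)},\qquad
\Lip(\D)\le2^{|1/2-1/p|}\Lip(\A)\ \text{ in case (iii)},
\label{eq:factors}
\end{equation}
and that neither factor can be lowered.
By (iv), the identity $\Lip(\D)=\Lip(\A)$ of \cite{MUYY} holds for all such $\A$ only for one channel and weighted $\ell_2$-norms.
For Schatten norms, $\kappa$ is bounded independently of the dimensions if and only if $1<p<\infty$ \cite{Davies,Kato}. By (i), the same is true of $C(L_1,L_2)$.

All lower bounds come from one lemma.
It uses the standard logarithmic cutoff to prescribe the value and the derivative of $\A$ at a point independently.

\begin{lem}\label{lem}
Let $X\in\PP$, let $K$ be a tuple of skew-Hermitian $M\times M$ matrices, and let $H,H'\in\HH$ satisfy $\|H'\|\le L_1\|H\|$. Then
\[
\|L_2KX+H'\|\le C(L_1,L_2)\,\|KX+H\|.
\]
\end{lem}

\begin{proof}
By continuity, assume $X\succ0$.
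The Hahn--Banach theorem gives a real-linear $J:\HH\to\HH$, of rank at most one and norm at most $L_1$, with $JH=H'$.
For $\eta,\delta>0$, let $\theta=1/(1+2\eta)$ and $\chi(s)=\min(1,\eta(\log(\delta/s))_+)$, with $\chi(0)=1$. Define
\[
\A(Y)=\theta\bigl[L_2Y+\chi(\|Y-X\|)\,(J-L_2\mathrm{Id})(Y-X)\bigr],\qquad Y\in\PP .
\]
Along a segment $Y(t)$ with velocity $\Delta$, this is Lipschitz in $t$, and its derivative is almost everywhere
\[
\theta\Bigl[(1-\chi)L_2\Delta+\chi J\Delta+\frac{\mathrm d\chi}{\mathrm dt}\,(J-L_2\mathrm{Id})(Y-X)\Bigr].
\]
Since $|\mathrm d\chi/\mathrm dt|\,\|Y-X\|\le\eta\|\Delta\|$, the norm of the derivative is at most $\theta(1+2\eta)L_1\|\Delta\|=L_1\|\Delta\|$.
So $\A$ is $L_1$-Lipschitz.

If $\|Y-X\|\ge\delta$, then $\A(Y)=\theta L_2Y$.
Otherwise $\|\A(Y)-\theta L_2X\|\le L_1\delta$.
The inequalities $\theta L_2X\succ0$ and $(\theta L_2X)^2\prec L_2^2X^2$ are strict.
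Hence, for $\delta$ small enough, $\A(Y)\succeq0$ and $\A(Y)^2\preceq L_2^2Y^2$ for all $Y\in\PP$, and Assumption~\ref{asm} holds.

Finally, $\chi=1$ near $0$. For small $t$, the curve $Z(t)=Ee^{tK}(X+tH)$ therefore has the image $\D(Z(t))=\theta Ee^{tK}(L_2X+tH')$.
Differentiating at $t=0$ gives $\theta\|L_2KX+H'\|\le C(L_1,L_2)\|KX+H\|$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $C=C(L_1,L_2)$ and let $\A$ satisfy Assumption~\ref{asm}.
Consider a segment $Z(t)$ starting at a signal whose blocks all have rank $M$.
Each $\det(Z_n(t)^\h Z_n(t))$ is a nonzero polynomial.
So, except at finitely many $t$, the factors $X=|Z|$ and $U=ZX^{-1}$ are smooth, and $K=U^\h\dot U$ is skew-Hermitian.
The curves $X$, $B=\A(X)$ and $D=\D(Z)=UB$ are Lipschitz in $t$, the last by Theorem~\ref{thm:char}. Almost everywhere,
\begin{equation}
\dot Z=\dot UX+U\dot X,\qquad \dot D=\dot UB+U\dot B,\qquad \|\dot B\|\le L_1\|\dot X\|. \label{eq:der}
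\end{equation}
The allowed starting points are dense. Hence an almost-everywhere bound $\|\dot D\|\le c\|\dot Z\|$ on all such segments gives $\Lip(\D)\le c$.
Likewise, $\|\dot X\|\le c\|\dot Z\|$ gives $\kappa\le c$.

\emph{(i)} The upper bound on $C$ is Eq.~\eqref{eq:general}.
For the lower bound, apply Lemma~\ref{lem} with $H=\dot X$ and $H'=-L_1\dot X$.
Then $KX+H=U^\h\dot Z$ and $L_2KX+H'=L_2U^\h\dot Z-(L_1+L_2)\dot X$.
This gives $(L_1+L_2)\|\dot X\|\le(C+L_2)\|\dot Z\|$, and so $\kappa(L_1+L_2)\le C+L_2$.

\emph{(ii)} For $Y\in\PP$, let $s(Y)$ and $\tau(Y)$ be the Frobenius norms of the Hermitian part $(KY-YK)/2$ and the skew-Hermitian part $(KY+YK)/2$ of $KY$.
With traces summed over the blocks,
\[
2s(Y)^2=\|KY\|^2-\tr(YK^\h YK),\qquad 2\tau(Y)^2=\|KY\|^2+\tr(YK^\h YK).
\]
For $Y,Y'\in\PP$, the quantity $\tr(YK^\h Y'K)$ is nonnegative and nondecreasing in each of $Y,Y'$.
Writing $\tau=\tau(X)$ and using Eq.~\eqref{eq:dom}, we obtain
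\[
s(X)\le\tau,\qquad s(B)\le\tau(B)\le L_2\tau .
\]
Let $q$ be the norm of the Hermitian part of $KX+\dot X$.
Then $\|KX+\dot X\|^2=\tau^2+q^2$ and $\|\dot X\|\le s(X)+q\le\tau+q$. Therefore
\begin{align*}
\|KB+\dot B\|^2&\le\bigl(s(B)+\|\dot B\|\bigr)^2+\tau(B)^2\\
&\le\bigl((L_1+L_2)\tau+L_1q\bigr)^2+(L_2\tau)^2\le\sigma_1^2\,\|KX+\dot X\|^2,
\end{align*}
where $\sigma_1\ge\sigma_2$ are the singular values of
\[
\Gamma=\begin{pmatrix}L_1+L_2&L_1\\ L_2&0\end{pmatrix}.
\]
The remainder $R=\dot U-UK$ satisfies $U^\h R=0$, so
\[
\|\dot Z\|^2=\|KX+\dot X\|^2+\|RX\|^2,\qquad \|\dot D\|^2=\|KB+\dot B\|^2+\|RB\|^2 .
\]
As $\|RB\|\le L_2\|RX\|\le\sigma_1\|RX\|$, we conclude that $C\le\sigma_1$.

For the reverse inequality, put the following matrices in the upper left corner of one block, with zeros everywhere else:
\[
X=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad
K=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
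S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Then $KX=K+S$. For $c\in\mathbb R$, Lemma~\ref{lem} with $H=-(1+c)S$ and $H'=-L_1H$ gives, in every invariant norm,
\begin{equation}
\|L_2K+(L_1+L_2+cL_1)S\|\le C\,\|K-cS\|. \label{eq:test}
\end{equation}
In the Frobenius norm, $K$ and $S$ are orthogonal and of equal length.
So Eq.~\eqref{eq:test} says $\|\Gamma(1,c)^{\mathsf T}\|_2\le C\|(1,c)\|_2$ for all $c$, whence $C\ge\sigma_1$.
From $\sigma_1^2+\sigma_2^2=(L_1+L_2)^2+L_1^2+L_2^2$ and $\sigma_1\sigma_2=L_1L_2$, we get $\sigma_1+\sigma_2=\sqrt2(L_1+L_2)$ and $\sigma_1-\sigma_2=\sqrt{2(L_1^2+L_2^2)}$.
This proves Eq.~\eqref{eq:frob}.

\emph{(iii)} For $M=1$, tuples of $M\times M$ matrices are vectors in $\mathbb C^N$. We claim that, in every invariant norm,
\begin{equation}
C=\sup\Bigl\{\frac{\|u+\mathrm iL_2b\|}{\|a+\mathrm ib\|}:\ a,b,u\in\mathbb R^N,\ \|u\|\le L_1\|a\|,\ (a,b)\ne0\Bigr\}. \label{eq:var}
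\end{equation}
Lemma~\ref{lem} with $X_n=1$ and $K=\mathrm ib$ gives ``$\ge$''.
For ``$\le$'', put $b_n=X_n\|\dot U_n\|_2$ in Eq.~\eqref{eq:der}.
Since $\mathrm{Re}(U_n^\h\dot U_n)=0$, we have $\|\dot Z_n\|_2^2=\dot X_n^2+b_n^2$ and $\|\dot D_n\|_2^2\le\dot B_n^2+L_2^2b_n^2$.
Thus $\|\dot Z\|=\|\dot X+\mathrm ib\|$ and $\|\dot D\|\le\|\dot B+\mathrm iL_2b\|$, which proves the claim.

Let $p_-=\min(p,2)$ and $p_+=\max(p,2)$. For real vectors $a,b$,
\[
\bigl\|(\|a\|_p,\|b\|_p)\bigr\|_{p_+}\le\|a+\mathrm ib\|_p\le\bigl\|(\|a\|_p,\|b\|_p)\bigr\|_{p_-}.
\]
The bound with outer exponent $p$ compares the $\ell_2$- and $\ell_p$-norms of each pair $(a_n,b_n)$, and is an equality for disjoint supports.
The bound with outer exponent $2$ is Minkowski's inequality in $\ell_{p/2}$, reversed for $p<2$, and is an equality for parallel vectors.
By Eq.~\eqref{eq:var} and H\"older's inequality,
\[
C\le\sup_{\xi\in\mathbb R_+^2\setminus\{0\}}\frac{\|(L_1\xi_1,L_2\xi_2)\|_{p_-}}{\|\xi\|_{p_+}}=\|(L_1,L_2)\|_r .
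\]
If $N\ge2$, each of these ratios occurs in Eq.~\eqref{eq:var}.
Indeed, with standard basis vectors $e_1,e_2$, take $b=\xi_2e_1$, and take $(a,u)=\xi_1(e_2,L_1e_1)$ if $p\ge2$ and $(a,u)=\xi_1(e_1,L_1e_2)$ if $p<2$.

\emph{(iv)} If $M\ge2$, Eq.~\eqref{eq:test} with $c=0$ gives $C(1,1)\|K\|\ge\|K+2S\|\ge2\|S\|=2\|K\|$, because taking the Hermitian part does not increase the norm.
Now let $M=1$. For a weighted $\ell_2$-norm, Eq.~\eqref{eq:var} gives $C(1,1)=1$.
Conversely, suppose $C(1,1)=1$.
Using Eq.~\eqref{eq:var} twice, with $a$ and $u$ exchanged, shows that $\|a+\mathrm ib\|=\|u+\mathrm ib\|$ whenever $\|a\|=\|u\|$.
Choosing $u$ parallel to $b$ gives $\|a+\mathrm ib\|^2=\|a\|^2+\|b\|^2$.
For disjoint supports the left side equals $\|a+b\|^2$.
Induction on the size of the support gives $\|Z\|^2=\sum_n\|e_n\|^2\|Z_n\|_2^2$.
\end{proof}

\subsection{Beyond the Lipschitz Hypothesis}

Power-law compression is only H\"older continuous, and a quantized network is Lipschitz only up to an additive error.
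Kernel preservation still transfers the regularity of such mappings to the AM.
(Support-preserving maps of positive vectors are also extended by signs in the study of uniform homeomorphisms between spheres \cite{OS}.)
In the next two theorems, $\A$ need not be continuous.

\begin{thm}\label{thm:mod}
Fix an invariant norm and a concave nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$.
If $\A:\PP\to\PP$ is kernel-preserving and $\|\A(X)-\A(Y)\|\le\omega(\|X-Y\|)$ for all $X,Y$, then, for all $Z,W$,
\[
\|\D(Z)-\D(W)\|\le(5\kappa+4)\,\omega(\|Z-W\|).
\]
\end{thm}

\begin{proof}
Let $d=\|Z-W\|>0$. Choose $L,\varepsilon\ge0$ such that $\omega(t)\le Lt+\varepsilon$ for all $t$, with equality at $t=d$.
In the notation of Eq.~\eqref{eq:split}, let $B=\A(Y)$.
Let $Q$ be the spectral projection of $B^2-16L^2Y^2$ for its positive eigenvalues, and let $Y'=(I-Q)Y(I-Q)$.
Then $Q\A(Y')=0$ and $Y-Y'=QY+(I-Q)YQ$, so
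\[
\|QB\|\le\|\A(Y)-\A(Y')\|\le2L\|QY\|+\varepsilon .
\]
Since $QB^2Q\succeq16L^2QY^2Q$, Douglas' lemma gives $4L\|QY\|\le\|QB\|$. Hence $\|QB\|\le2\varepsilon$.

Next, $B^2-16L^2Y^2\preceq Q(B^2-16L^2Y^2)Q\preceq QB^2Q$.
Douglas' lemma with $G=[\,4LY\ \ QB\,]$ yields $B=4LY\Theta_1+QB\Theta_2$ with contractions $\Theta_1,\Theta_2$.
As $\|U-V\|_\op\le2$, we get $\|(U-V)B\|\le4L(1+\kappa)d+4\varepsilon$.
The other term in Eq.~\eqref{eq:split} has norm at most $L\kappa d+\varepsilon$, and the sum is at most $(5\kappa+4)(Ld+\varepsilon)$.
\end{proof}

The argument for (a)$\Rightarrow$(b) in Theorem~\ref{thm:char} applies to any continuous modulus that vanishes at $0$.
For example, if $\A$ is continuous and $0<\gamma\le1$, then $\D$ is $\gamma$-H\"older exactly when $\A$ is $\gamma$-H\"older and kernel-preserving.

In the setting of \cite{MUY,MUYY}, an additive error leaves the slope $L$ intact.
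The error itself is amplified, and we determine the order of the amplification.

\begin{thm}\label{thm:stab}
Let $T=M=1$ and $L,\varepsilon>0$.
Suppose that $\A:\mathbb R_+^N\to\mathbb R_+^N$ preserves zeros and $\|\A(x)-\A(y)\|_2\le L\|x-y\|_2+\varepsilon$ for all $x,y$.
Then, for all $z,w\in\mathbb C^N$ and $d=\|z-w\|_2$,
\begin{equation}
\|\D(z)-\D(w)\|_2\le Ld+10\,\varepsilon\Lambda,\qquad \Lambda=\sqrt{2+\log_2(1+Ld/\varepsilon)} . \label{eq:stab}
\end{equation}
Conversely, there are examples with arbitrarily large $\Lambda$ in which the left side is at least $Ld+\varepsilon\Lambda/18$.
\end{thm}

\begin{proof}
Dividing $\A$ by $L$, assume $L=1$.
Write $z=x\odot e^{\mathrm i\phi}$, $w=y\odot e^{\mathrm i\psi}$, $a=\A(x)$ and $b=\A(y)$.
Setting the coordinates of $x$ in a set $S$ to zero shows that the restrictions to $S$ satisfy $\|a_S\|_2\le\|x_S\|_2+\varepsilon$.
Let $m=\lceil\log_2(1+d/\varepsilon)\rceil$, and define
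\[
S_0=\{n:a_n>2x_n\},\qquad
S_k=\{n:(1+2^{-k})x_n<a_n\le(1+2^{1-k})x_n\}\quad(1\le k\le m).
\]
The restriction inequality gives $\|a_{S_0}\|_2\le2\varepsilon$, and $2^{-k}\|x_{S_k}\|_2\le\varepsilon$ for $k\ge1$.
Thus $\|(a-x)_{S_k}\|_2\le2\varepsilon$ for every $k$.
It follows that $\tilde a=\min(a,(1+2^{-m})x)$ lies within $\zeta=2\varepsilon\sqrt{m+1}$ of $a$.
In the same way, $\tilde b=\min(b,(1+2^{-m})y)$ lies within $\zeta$ of $b$.
The polar identity used in \cite{MUY} now gives
\begin{align*}
\|\tilde a\odot e^{\mathrm i\phi}-\tilde b\odot e^{\mathrm i\psi}\|_2^2
&=\|\tilde a-\tilde b\|_2^2+2\sum_n\tilde a_n\tilde b_n\bigl(1-\cos(\phi_n-\psi_n)\bigr)\\
&\le\bigl(\|x-y\|_2+\varepsilon+2\zeta\bigr)^2+(1+2^{-m})^2\bigl(d^2-\|x-y\|_2^2\bigr)\\
&\le\bigl((1+2^{-m})d+\varepsilon+2\zeta\bigr)^2 .
\end{align*}
Since $2^{-m}d\le\varepsilon$ and $m+1\le\Lambda^2$, we obtain $\|\D(z)-\D(w)\|_2\le d+2\varepsilon+4\zeta\le d+10\varepsilon\Lambda$.

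For the converse, let $\A(x)_n=f_n(x_n)$ with $f_n(t)=\max\bigl(t,(1+2^{-n})\min(t,2^n)\bigr)$.
Each $f_n$ vanishes at $0$ and is nondecreasing and subadditive, so $|f_n(s)-f_n(t)|\le f_n(|s-t|)$.
Also, $f_n(t)^2\le t^2+3\cdot2^{-n}\min(t,2^n)^2$. For $\rho=\|x-y\|_2$, this gives
\[
\|\A(x)-\A(y)\|_2^2\le\rho^2+3\sum_{n\ge1:\,2^n\le\rho}2^n+3\rho^2\sum_{n\ge1:\,2^n>\rho}2^{-n}\le\rho^2+12\rho\le(\rho+6)^2 .
\]
So the hypothesis holds with $L=1$ and $\varepsilon=6$, for every $N$.
Take $z_n=2^n$ and $w_n=-2^{N+1}$.
Then $\D(z)-\D(w)=z-w+\mathbf 1$, and all entries of $z-w$ lie in $[2\cdot2^N,3\cdot2^N]$. Hence
\[
\|\D(z)-\D(w)\|_2\ge d+\langle\mathbf 1,z-w\rangle/d\ge d+\tfrac23\sqrt N .
\]
Finally, $2^{N+1}\le d\le3\cdot2^N\sqrt N$ shows that $\Lambda\to\infty$ as $N\to\infty$, and that $\Lambda^2\le2+2N\le4N$.
Thus $\frac23\sqrt N\ge\Lambda/3=\varepsilon\Lambda/18$.
\end{proof}

Letting $\varepsilon\to0$ in Eq.~\eqref{eq:stab} recovers the bound $\Lip(\D)\le\Lip(\A)$ of \cite{MUYY}, and with it Eq.~\eqref{eq:old}.

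\section{Application to Multichannel Architectures}

In this section we use the Frobenius norm.
The signal estimator (LipsAM-SE) and the residual estimator (LipsAM-RE) of \cite{MUY} are built from the scalar layers $\min(x,s_+)$ and $x-\min(x,s_+)$, where $s$ is the output of a DNN.
Example~\ref{ex:sub} shows that a literal matrix translation can fail.
For positive semidefinite matrices $X$ and $S\ne0$, we use instead
\[
\Pi(X,S)=|S\,g_\sigma(X)|,\qquad g_\sigma(t)=\min(t/\sigma,1),\qquad \sigma=\|S\|,
\]
and we set $\Pi(X,0)=0$. For $M=1$, this is exactly $\min(x,s)$.
Applying $\Pi$ blockwise to the outputs of networks $\mathcal S,\mathcal R:\PP\to\HH$, define
\begin{align*}
\text{Multichannel SE :}\quad&\mathcal D^{\mathrm{SE}}(Z)=\sign(Z)\,\Pi\bigl(|Z|,\mathcal S(|Z|)_+\bigr),\\
\text{Multichannel RE :}\quad&\mathcal D^{\mathrm{RE}}(Z)=\sign(Z)\,\bigl(|Z|-\Pi(|Z|,\mathcal R(|Z|)_+)\bigr).
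\end{align*}

\begin{thm}\label{thm:arch}
If $\mathcal S$ and $\mathcal R$ are Lipschitz continuous, then both systems are AMs and, for all $N$ and $T\ge M$,
\[
\Lip(\mathcal D^{\mathrm{SE}})\le(2+\sqrt2)\bigl(1+2\Lip(\mathcal S)\bigr),\qquad
\Lip(\mathcal D^{\mathrm{RE}})\le1+(2+\sqrt2)\bigl(1+2\Lip(\mathcal R)\bigr).
\]
\end{thm}

\begin{proof}
We have $\Pi(X,S)^2=g_\sigma(X)S^2g_\sigma(X)\preceq\sigma^2g_\sigma(X)^2\preceq X^2$, and so $0\preceq\Pi(X,S)\preceq X$.
Both amplitude mappings therefore take values in $\PP$ and preserve kernels.

The mapping $X\mapsto\sigma g_\sigma(X)$ is the metric projection onto the convex set $\{Y:Y\preceq\sigma I\}$.
Since $\|S\|_\op\le\sigma$, the product $Sg_\sigma(X)$ is $1$-Lipschitz in $X$.
If $0<\sigma=\|S\|\le\sigma'=\|S'\|$, then $\sup_{t\ge0}|g_\sigma(t)-g_{\sigma'}(t)|=1-\sigma/\sigma'$, so
\[
\|Sg_\sigma(X)-S'g_{\sigma'}(X)\|\le\|S-S'\|+\sigma(1-\sigma/\sigma')\le2\|S-S'\| .
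\]
The case $S=0$, with the first product read as $0$, is immediate.
The positive part is also a metric projection, and $|\cdot|$ is $\sqrt2$-Lipschitz.
Hence $X\mapsto\Pi(X,\mathcal S(X)_+)$ is $\sqrt2(1+2\Lip(\mathcal S))$-Lipschitz, and Eq.~\eqref{eq:factors} gives the first bound.
The second follows because $\mathcal D^{\mathrm{RE}}$ is the identity minus the SE system built from $\mathcal R$.
\end{proof}

These two bounds are dimension-free, but we do not claim that they are optimal.
For $T=M=1$, the bounds of \cite[Theorem~5]{MUY} are smaller.

\section{Conclusion}

We characterized Lipschitz-continuous AMs for any number of channels and any invariant norm.
We found the optimal bound for the multichannel Frobenius norm and, through Eq.~\eqref{eq:var}, for every single-channel invariant norm.
We also treated general moduli of continuity and found the sharp order of the loss caused by an additive error.
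For other multichannel norms, Theorem~\ref{thm:main}(i) leaves an interval of length $2L_2$.
Closing it, and evaluating the multichannel architectures experimentally, remain open.

\end{document}
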